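# A unicoherence axiom that makes polyhedral reachability logic undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polyhedral reachability logic $\mathsf{PLR}$ extends $\mathsf{Grz}$ by a modality for reachability along paths. It has the finite model property and is complete for the class of all polyhedra. We show that these results cannot be extended to the calculi that also express unicoherence, a property of all convex polyhedra. We give two formulas, $\mathsf{Uni}_2$ and $\mathsf{Uni}_3$, each valid on exactly the polyhedra with unicoherent components. The calculus $\mathsf{PLR}\oplus\mathsf{Uni}_3$ is undecidable, although its reachability-free fragment is still $\mathsf{Grz}$. So is every extension of it that is valid on some polyhedron of dimension at least two. The weaker axiom $\mathsf{Uni}_2$ already destroys completeness: it is valid on the same spaces as $\mathsf{Uni}_3$ but does not derive it. Moreover, no recursively enumerable extension of $\mathsf{PLR}\oplus\mathsf{Uni}_2$ that is valid on a polyhedron of dimension at least two has the finite model property, or is complete for any class of topological spaces.

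## 1 Introduction

Since the work of McKinsey and Tarski [13], modal formulas have been used to describe regions of space, with $\Box$ read as interior and $\Diamond$ as closure. In polyhedral semantics the regions are required to be piecewise linear. The logic of all polyhedra is then $\mathsf{Grz}$ [2, 5]. Geometric restrictions on the space lead to well-behaved extensions: the logic of convex polyhedra is finitely axiomatizable [1], and the modally definable classes of polyhedra have been characterized [8].

Applications to model checking [4] use a further operator $\gamma(\varphi,\psi)$, which says that a $\psi$-point can be reached by a path through $\varphi$. Bezhanishvili, Bussi, Ciancia, Fernández-Duque and Gabelaia [3] axiomatized it over Alexandroff spaces and over polyhedra. Their calculi $\mathsf{ALR}$ and $\mathsf{PLR}$ have the finite model property and are therefore decidable. Gagarin and Fernández-Duque [9] have since obtained a complete and decidable calculus for all topological spaces.

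Reachability also lets us state global laws of space, and one may hope to add these to the calculus. A classical such law is *unicoherence*. If a square is covered by two open sets $A$ and $B$, and two points are joined by a path in $A$ and by a path in $B$, then they are joined by a path in $A\cap B$. This fails on a circle covered by two arcs.

In this paper we show that adding this law has drastic consequences. We express it by a formula $\mathsf{Uni}_n$, in which $n$ colours are used to tell the pieces of $A\cap B$ apart. For every $n\geq2$ the formula defines the same class of spaces. Our main result is that the finitely axiomatized logic $\mathsf{PLR}\oplus\mathsf{Uni}_3$ is undecidable. The same holds for every logic containing $\mathsf{ALR}$ and $\mathsf{Uni}_3$ that is valid on some polyhedron of dimension at least two. Under the same condition on dimension, every recursively enumerable logic containing $\mathsf{ALR}$ and $\mathsf{Uni}_2$ is topologically incomplete, and so lacks the finite model property. The bound on dimension is sharp. For $\mathsf{PLR}\oplus\mathsf{Uni}_2$ itself we exhibit a missing theorem, namely $\mathsf{Uni}_3$.

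The closest earlier work is by Kontchakov, Nenov, Pratt-Hartmann and Zakharyaschev [11], who prove that satisfiability over Euclidean spaces is undecidable for several languages with a connectedness predicate. They use unicoherence to show that certain graphs of components are trees, and we borrow this idea. Our language has no predicate saying that a region is connected. Moreover, our undecidability theorem concerns derivability in an incomplete calculus, so a reduction to satisfiability would not suffice. Simulating counter machines in modal calculi is a standard method [7]. The sources of other ingredients are noted where they are used.

The proof has three parts. First we write a formula that divides space into regions separated by walls, and requires each wall to start a run of a counter machine on both of its sides. A counter is tested for zero by returning to a wall at constant height. If the machine accepts, the formula has a polyhedral model. Next we observe that the simulation is faithful in a region with only one wall, and that unicoherence provides such a region. The calculus cannot express that a wall is unique. In the last part we show that, for computations of bounded length, finitely many instances of $\mathsf{Uni}_3$ serve the same purpose.

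Sections 2 and 3 contain the topological and logical background. Section 4 introduces the axioms, and Section 5 separates them. Section 6 constructs the substitution instances used in our derivations. Section 7 encodes counter machines, Section 8 proves the main theorem, and Section 9 lists open questions.

## 2 Unicoherence and component graphs

A *polyhedron* is the union of a finite simplicial complex. A subset is *polyhedral* if it is a union of relative interiors of simplices of some triangulation. We identify preordered sets with Alexandroff spaces by taking the upsets to be open. Throughout, *component* means path component. For polyhedral sets, and for subsets of Alexandroff spaces, these are also the connected components.

**Definition 2.1.** A connected polyhedron is *unicoherent* if, whenever it is the union of two closed connected sets, their intersection is connected.

Every simply connected polyhedron is unicoherent [16]. In particular, so is every convex one.

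**Definition 2.2.** Let $(A,B)$ be an open cover of a space. The *component graph* $G(A,B)$ is the following bipartite multigraph. Its vertices are the components of $A$, called *$A$-vertices*, and the components of $B$, called *$B$-vertices*. Its edges are the components of $A\cap B$. Each edge joins the $A$-vertex and the $B$-vertex that contain it.

A walk is *reduced* if it never traverses the same edge twice in succession. A graph is *well-founded* if it has no infinite reduced walk. Equivalently, it contains no cycle and no infinite simple path, where two parallel edges count as a cycle. For every nonempty set of edges of a well-founded graph, some vertex is incident with exactly one of them.

**Lemma 2.3.** *A connected polyhedron $P$ is unicoherent if and only if $G(A,B)$ is well-founded for every cover of $P$ by open polyhedral sets $A,B$.*

*Proof.* Suppose that some such graph is not well-founded. It is finite and connected, so it has a cycle and a spanning tree containing an edge of that cycle. Deleting this edge from the tree divides the vertices into two connected classes, with at least two edges of the graph between them.

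The unions $U,V$ of the two classes are connected open sets covering $P$. Their intersection is the disjoint union of the edges between the classes, each of which is open. Choose $x,y$ in two different such edges. Shrink the cover to closed sets $F\subseteq U$ and $F'\subseteq V$. Enlarge these, within $U$ and $V$ respectively, to compact connected sets containing $x$ and $y$. Then $F\cap F'$ is disconnected.

Conversely, let closed connected sets $F,F'$ cover $P$ and have disconnected intersection. Take a triangulation of small mesh. Let $A$ be the union of the open stars of the simplices whose relative interiors meet $F$, and define $B$ likewise from $F'$. These are connected open polyhedral neighbourhoods of $F$ and $F'$. By compactness, $A\cap B$ lies in any prescribed neighbourhood of $F\cap F'$ once the mesh is small enough. It is then disconnected, so $G(A,B)$ has two parallel edges. ∎

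## 3 Language and semantics

### 3.1 Reachability

Formulas are built from propositional variables using the Boolean connectives, $\Box$, and the binary operator $\gamma$. A *topological model* is a space with a valuation of the variables. The operator $\Box$ denotes interior. The formula $\gamma(\varphi,\psi)$ holds at $x$ if there is a continuous path $f$ on $[0,1]$ such that $f(0)=x$, $\psi$ holds at $f(1)$, and $\varphi$ holds at $f(t)$ for $0<t<1$.

In an Alexandroff model, this means that the closure of some component of $\varphi$ contains $x$ and a $\psi$-point. Validity *on a space* refers to all valuations, and validity *on a polyhedron* refers to polyhedral valuations.

We use the following abbreviations, the first two taken from [3] and [9]:

$$
\begin{aligned}
[\pi]\varphi&:=\neg\gamma(\top,\neg\varphi),\\
\hat\gamma(\varphi,\psi)&:=\varphi\wedge\gamma(\varphi,\varphi\wedge\psi),\\
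\mathrm{cov}(\varphi,\psi)&:=(\varphi\vee\psi)\wedge(\varphi\to\Box\varphi)\wedge(\psi\to\Box\psi).
\end{aligned}
$$

In every topological model, $[\pi]\varphi$ says that $\varphi$ holds throughout the component of the current point. The formula $\hat\gamma(\varphi,\psi)$ defines the union of those components of $\varphi$ that meet $\psi$.

We usually fix a component $C$ of a model and identify each formula with its truth set in $C$. If $\mathrm{cov}(\varphi,\psi)$ holds throughout $C$, then $(\varphi,\psi)$ is an open cover of $C$, so the graph $G(\varphi,\psi)$ is defined.

### 3.2 Logics

The logic $\mathsf{ALR}$ of [3] extends $\mathsf{S4}$ by the axioms

$$
\psi\vee(\varphi\wedge\gamma(\varphi,\psi))\to\Box(\varphi\to\gamma(\varphi,\psi)),
\qquad
\Diamond(\varphi\wedge\gamma(\varphi,\psi))\to\gamma(\varphi,\psi),
$$

and by the rules of monotonicity and induction:

$$
\frac{\varphi\to\varphi'\qquad\psi\to\psi'}{\gamma(\varphi,\psi)\to\gamma(\varphi',\psi')},
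\qquad
\frac{\psi\to\Box(\varphi\to\psi)\qquad\varphi\wedge\Diamond(\varphi\wedge\psi)\to\psi}{\gamma(\varphi,\psi)\to\Diamond(\varphi\wedge\psi)}.
$$

A *logic* is a set of formulas that contains $\mathsf{ALR}$ and is closed under its rules and under substitution. We write $\Lambda\oplus\alpha$ for the least logic containing $\Lambda$ and $\alpha$. Adding the Grzegorczyk axiom to $\mathsf{ALR}$ gives $\mathsf{PLR}$.

**Theorem 3.1** ([3, Sections 3, 5 and 6]).

1. *$\mathsf{ALR}$ is the set of formulas valid on all Alexandroff spaces. Its rules preserve truth throughout any Alexandroff model.*
2. *A formula is valid on a polyhedron if and only if it is valid on the face posets of all its triangulations.*

A logic is *topologically complete* if it is the set of formulas valid on some class of topological spaces. It has the *finite model property* if a class of finite spaces can be used. It is *polyhedrally complete* if it is the set of formulas valid on some class of polyhedra. By Theorem 3.1(2), polyhedral completeness implies the finite model property, which in turn implies topological completeness.

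The next lemma allows us to construct derivations by semantic reasoning.

**Lemma 3.2.** *Let $\Lambda$ be a logic and $\alpha\in\Lambda$. If $[\pi]\alpha\to\varphi$ is valid on all Alexandroff spaces, then $\varphi\in\Lambda$.*

*Proof.* From $\neg\alpha\to\bot$, monotonicity gives $\gamma(\top,\neg\alpha)\to\gamma(\top,\bot)$. By Theorem 3.1(1), both $\neg\gamma(\top,\bot)$ and $[\pi]\alpha\to\varphi$ belong to $\mathsf{ALR}$. Hence $\Lambda$ contains $[\pi]\alpha$, and then $\varphi$. ∎

## 4 Logics of unicoherence

We cannot name the two points in the statement of unicoherence, so we replace them by sets. Suppose that every $p$-point reaches $q$ within $A$, and every $q$-point reaches $p$ within $B$. Our axiom says that, if $p$ is nonempty, some $p$-point reaches $q$ within $A\cap B$. We state it with $n$ colours.

**Definition 4.1.** Let $n\geq2$. Take variables $a,b$ and $p_i,q_i$ for $i<n$. Put $p_{\neq i}=\bigvee_{j\neq i}p_j$ and $q_{\neq i}=\bigvee_{j\neq i}q_j$. Let $\eta_n$ be the conjunction of $\mathrm{cov}(a,b)$ and the following formulas, for all $i<n$:

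- (U1) $p_i\vee q_i\to a\wedge b$;
- (U2) $p_i\to\hat\gamma(a,q_{\neq i})$;
- (U3) $q_i\to\hat\gamma(b,p_{\neq i})$;
- (U4) $p_i\to\neg\hat\gamma(a\wedge b,q_{\neq i})$.

We define
$$\mathsf{Uni}_n:=[\pi]\eta_n\to\neg\bigvee_{i<n}p_i.$$

For $n=2$ this is the principle just described, applied to the pairs $(p_0,q_1)$ and $(p_1,q_0)$. Substituting $\bot$ for $p_2$ and $q_2$ shows that every logic containing $\mathsf{Uni}_3$ contains $\mathsf{Uni}_2$.

**Proposition 4.2.** *Let $n\geq2$.*

1. *$\mathsf{Uni}_n$ is valid on a space $X$ if and only if $G(A,B)$ is well-founded for every open cover $(A,B)$ of every component of $X$.*
2. *$\mathsf{Uni}_n$ is valid on a polyhedron if and only if all its components are unicoherent.*

*Proof.* Suppose that $\eta_n$ holds throughout a component containing a point $x_0\in p_{i_0}$. By (U2) and (U3) there are points $x_1\in q_{i_1}$, $x_2\in p_{i_2},\ldots$ with $i_t\neq i_{t+1}$, such that consecutive points share an $a$-vertex and a $b$-vertex alternately. Each point lies in an edge by (U1). Consecutive edges differ by (U4). This gives an infinite reduced walk.

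Conversely, suppose that $G(A,B)$ contains a cycle or an infinite simple path. List its edges as $E_0,E_1,\ldots$, starting so that $E_0$ and $E_1$ meet at an $A$-vertex. A cycle has even length, so no edge receives both an even and an odd index. Interpret $a,b$ as open sets with traces $A,B$ on the component. Let $p_0$ be the union of the even edges and $q_1$ the union of the odd edges, and let the other variables be empty. This refutes $\mathsf{Uni}_n$, proving (1).

If $A,B$ are polyhedral, this valuation can be taken polyhedral. So (2) follows by the same argument and Lemma 2.3. ∎

The axioms add nothing to the basic modal language.

**Corollary 4.3.** *The $\gamma$-free fragment of $\mathsf{PLR}\oplus\mathsf{Uni}_n$ is $\mathsf{Grz}$.*

*Proof.* In an open cover $(A,B)$ of a rooted poset, one of the two sets is the whole poset. Then $G(A,B)$ is a star, which is well-founded. So the logic is valid on all finite rooted posets, and $\mathsf{Grz}$ is complete for these [7]. ∎

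## 5 Two colours and three

By Proposition 4.2, $\mathsf{Uni}_2$ and $\mathsf{Uni}_3$ are valid on the same spaces. In this section we show that the first does not derive the second. The countermodel is a line that has a definable colouring with three colours but no definable direction. It is inspired by Laczkovich's graph without a measurable matching [12].

Write $\tilde v$ for the reversal of a word $v$, and define words over $\{0,1,2\}$ by

$$v_0=01,\qquad v_{n+1}=v_n\;02\;\tilde v_n\;12\;v_n\,v_n.$$

Each $v_n$ has even length, begins with $0$, ends with $1$, and has no two equal adjacent letters. It is both a prefix and a suffix of $v_{n+1}$. Let $(c_k)_{k\in\mathbb Z}$ be the sequence in which every $v_n$ is a prefix of $c_0c_1\cdots$ and a suffix of $\cdots c_{-2}c_{-1}$. Then $c_k\neq c_{k+1}$ for all $k$.

**Definition 5.1.** The model $\mathcal Z$ is based on the poset $\mathbb Z$ with $2k\prec2k\pm1$. The variable $a$ holds outside $4\mathbb Z+2$, and $b$ holds outside $4\mathbb Z$. For $i<3$, both $p_i$ and $q_i$ hold exactly on $\{2k+1:c_k=i\}$. All other variables are empty.

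The components of a subset of $\mathcal Z$ are its maximal intervals. The edges of $G(a,b)$ are the odd singletons, and neighbouring edges have different colours. Thus $\mathcal Z$ refutes $\mathsf{Uni}_3$.

Call $y$ an *$r$-copy* of $x$ if some translation or reflection of $\mathbb Z$ sends $x$ to $y$ and preserves the valuation on $[x-r,x+r]$. Such a map preserves parity, and hence the partial order. A set is *local* if, for some $r$, it contains all $r$-copies of its points.

**Lemma 5.2.** *For all $x$ and $r$, every sufficiently long interval contains both a translated and a reflected $r$-copy of $x$. Every definable subset of $\mathcal Z$ is local.*

*Proof.* A block of $c$ that has even length and starts at an even position describes an interval of $\mathcal Z$ with endpoints in $4\mathbb Z$. Another occurrence of the block, or of its reversal, at an even position describes a translated or reflected copy of that interval.

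For large $n$, the central block $v_nv_n$ describes an interval containing $[x-r,x+r]$. This block occurs in $v_{n+1}$, so it and its reversal occur in both $v_{n+2}$ and $\tilde v_{n+2}$. All these occurrences are at even positions. The sequence $c$ is a concatenation of copies of $v_{n+2}$ and $\tilde v_{n+2}$, separated by words of length zero or two. This proves the first claim.

We prove the second by induction on formulas. Only the case of $\gamma(\varphi,\psi)$ needs comment. If $\varphi$ holds everywhere, then $\gamma(\varphi,\psi)$ holds everywhere or nowhere. Otherwise, locality of $\varphi$ and the first claim bound the lengths of the components of $\varphi$. The truth of $\gamma(\varphi,\psi)$ at $x$ is then determined by the order and the truth sets of $\varphi,\psi$ within a bounded distance of $x$. ∎

**Lemma 5.3.** *Every substitution instance of $\mathsf{Uni}_2$ holds throughout $\mathcal Z$.*

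*Proof.* Suppose not. Then there are local sets $A,B$ and nonempty local sets $P,Q\subseteq A\cap B$ with the following properties. Every point of $P$ is joined to $Q$ by an interval in $A$. Every point of $Q$ is joined to $P$ by an interval in $B$. No interval in $A\cap B$ meets both $P$ and $Q$.

A *flow* is an infinite sequence $x_0\in P$, $x_1\in Q$, $x_2\in P,\ldots$ whose successive intervals lie alternately in $A$ and in $B$, starting with $A$. Any first step extends to a flow. None of these intervals lies in $A\cap B$, so neither of two successive intervals contains the other. Hence every flow is strictly monotone.

By Lemma 5.2, the first step of a flow has translated and reflected copies arbitrarily far to the right. We can therefore choose an increasing flow $(x_t)$ and a decreasing flow $(y_t)$ with $y_0>x_2$.

Choose $z\in[x_0,x_1]\setminus B$, and let $z'$ be the least integer greater than $z$ outside $A$. Then $x_1<z'\leq x_2$ and $[x_1,z')\subseteq A\cap B$.

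The point $z$ lies in some interval $[y_{t+1},y_t]$. Since $z\notin B$, the index $t$ is even and this interval lies in $A$. Thus $y_t\in P$ and $y_t<z'<y_0$, so $t>0$. The interval $[y_t,y_{t-1}]$ lies in $B$ and contains a point outside $A$, which must be at least $z'$. It follows that $[y_t,z')\subseteq A\cap B$.

So $x_1\in Q$ and $y_t\in P$ lie in one interval contained in $A\cap B$, a contradiction. ∎

**Theorem 5.4.** *$\mathsf{Uni}_3$ is not derivable in $\mathsf{PLR}\oplus\mathsf{Uni}_2$, even after adding all $\gamma$-free formulas valid on a segment. Hence neither of these two logics is topologically complete.*

*Proof.* By Theorem 3.1(1), the formulas all of whose substitution instances hold throughout $\mathcal Z$ form a logic. Every rooted upset of $\mathcal Z$ occurs in the face poset of a triangulated segment. So this logic contains all $\gamma$-free formulas valid on a segment, including the Grzegorczyk axiom. It contains $\mathsf{Uni}_2$ by Lemma 5.3, and it omits $\mathsf{Uni}_3$. Incompleteness follows from Proposition 4.2(1). ∎

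## 6 Two kinds of substitution instances

We now prepare the instances used in our derivations. In both lemmas, $C$ is an arbitrary component of an arbitrary topological model. The instance obtained depends only on the given formulas and numbers, and not on the model.

The first lemma uses the greedy colour reduction familiar from distributed computing [10].

**Lemma 6.1.** *Given formulas $a,b,\chi_0,\ldots,\chi_{n-1}$, there is an instance of $\mathsf{Uni}_3$ that fails somewhere in $C$ whenever:*

- *$\mathrm{cov}(a,b)$ holds throughout $C$;*
- *the colours $\chi_j$ are pairwise disjoint unions of edges of $G(a,b)$, not all empty;*
- *every vertex incident with a coloured edge is incident with edges of two different colours.*

*Proof.* If $n\leq3$, substitute $\chi_j$ for both $p_j$ and $q_j$, using $\bot$ for missing colours.

If $n>3$, we eliminate the last colour. For each vertex $v$ incident with a coloured edge, let $f(v)$ be the least colour at $v$. Then $f(v)<n-1$. Give each edge of colour $n-1$ the least colour in $\{0,1,2\}$ that differs from the values of $f$ at its two ends. Each such vertex $v$ retains an edge of colour $f(v)$ and an edge of another colour.

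The new colours are defined by fixed Boolean combinations of the formulas $\chi_j$, $\hat\gamma(a,\chi_j)$ and $\hat\gamma(b,\chi_j)$. The lemma follows by induction on $n$. ∎

Suppose next that $\mathrm{cov}(a,b)$ holds throughout $C$ and that a formula $s$ has constant truth value on each edge of $G(a,b)$. Traversing an edge from its $a$-vertex to its $b$-vertex has *gain* $+1$ if $s$ holds on it, and gain $-1$ otherwise. The opposite traversal has the opposite gain. The gain of a walk is the sum of the gains of its steps.

**Lemma 6.2.** *Given formulas $a,b,s,\delta$ and an integer $n\geq1$, there is an instance of $\mathsf{Uni}_2$ that fails somewhere in $C$ whenever:*

- *$\mathrm{cov}(a,b)$ holds throughout $C$, and $s$ is constant on each edge;*
- *the set $D$ of $a$-vertices meeting $\delta$ is nonempty;*
- *from every vertex of $D$, some walk of length at most $n$ and of positive gain leads to $D$.*

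*The same holds with negative gain in place of positive gain.*

*Proof.* We reweight the edges by a potential, as in shortest-path algorithms. For a vertex $v$, let $\Phi(v)$ be the maximum of
$$\mathrm{gain}(W)-\frac{\mathrm{length}(W)}{n}$$
over all walks $W$ of length less than $n$ from $v$ to $D$. If there is no such walk, $\Phi(v)$ is undefined.

Call a step of gain $g$ from $v$ to $v'$ *rising* if both potentials are defined and
$$g+\Phi(v')-\Phi(v)>0.$$
No edge is rising in both directions.

We claim that a rising step leaves every vertex $v$ in the domain of $\Phi$. If $\Phi(v)$ is attained by a nonempty walk, then its first step satisfies $\Phi(v')\geq\Phi(v)-g+1/n$. Otherwise $v\in D$ and $\Phi(v)=0$. In that case take a walk from $v$ to $D$ of length $j\leq n$ and gain at least $1$. Its first step satisfies $\Phi(v')\geq1-g-(j-1)/n>-g$. This proves the claim.

Let $q_1$ be the union of the edges rising from $a$ to $b$, let $p_0$ be the union of those rising from $b$ to $a$, and put $p_1=q_0=\bot$. The claim gives (U2), (U3) and the nonemptiness of $p_0$. Conditions (U1) and (U4) hold because $p_0$ and $q_1$ are disjoint unions of edges.

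It remains to define these sets by formulas. Let $A_{j,g}$ and $B_{j,g}$ be the unions of the $a$-vertices and of the $b$-vertices from which a walk of length $j$ and gain $g$ leads to $D$. For $j=0$ they are empty, except that $A_{0,0}=\hat\gamma(a,\delta)$. Further,

$$
\begin{aligned}
A_{j+1,g}&=\hat\gamma\bigl(a,(s\wedge B_{j,g-1})\vee(\neg s\wedge B_{j,g+1})\bigr),\\
B_{j+1,g}&=\hat\gamma\bigl(b,(\neg s\wedge A_{j,g-1})\vee(s\wedge A_{j,g+1})\bigr).
\end{aligned}
$$

The sets $p_0$ and $q_1$ are fixed Boolean combinations of $s$ and these formulas for $|g|\leq j<n$. For negative gain, replace $s$ by $\neg s$. ∎

## 7 Encoding counter machines

A *machine* $M$ has counters $1,\ldots,k$ holding natural numbers, and finitely many labelled instructions. It starts at instruction $0$ with all counters zero. The instructions are:

- $\mathrm{inc}(\kappa,\ell')$: increment counter $\kappa$ and go to $\ell'$;
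- $\mathrm{test}(\kappa,\ell',\ell'')$: go to $\ell'$ if counter $\kappa$ is zero, and otherwise decrement it and go to $\ell''$;
- $\mathrm{accept}$ and $\mathrm{reject}$, which halt.

We assume that counter $k$ is a *clock*: it is never tested, and every infinite computation increments it infinitely often. This can be arranged by adding a counter and incrementing it before each original instruction.

Counter machines simulate Turing machines [14]. Consequently, the machines that do not accept are not recursively enumerable, and no decidable set separates the accepting machines from the rejecting ones [15].

### 7.1 The formula

We use variables $r_0,r_1$ for two kinds of regions, $m$ for a marked set, $a_\kappa,b_\kappa,s_\kappa$ for each counter, and $e_\ell$ for each instruction. Put
$$w:=\hat\gamma(r_0\wedge r_1,m).$$
The components of $w$ are called *walls*. They are edges of $G(r_0,r_1)$.

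Counter $\kappa$ is represented by the graph $G_\kappa=G(a_\kappa,b_\kappa)$, with gains given by $s_\kappa$. For a formula $\rho$ and a word $u$ over $\{+,-\}$, define

$$
\begin{aligned}
\langle\varepsilon\rangle^\rho_\kappa\psi&:=\hat\gamma(\rho\wedge a_\kappa,\psi),\\
\langle +u\rangle^\rho_\kappa\psi&:=\hat\gamma\bigl(\rho\wedge a_\kappa,\ s_\kappa\wedge\hat\gamma(\rho\wedge b_\kappa,\ \neg s_\kappa\wedge\langle u\rangle^\rho_\kappa\psi)\bigr),\\
\langle -u\rangle^\rho_\kappa\psi&:=\hat\gamma\bigl(\rho\wedge a_\kappa,\ \neg s_\kappa\wedge\hat\gamma(\rho\wedge b_\kappa,\ s_\kappa\wedge\langle u\rangle^\rho_\kappa\psi)\bigr).
\end{aligned}
$$

Write $\Sigma u$ for the number of pluses in $u$ minus the number of minuses. To change one counter while holding the others fixed, we move within
$$\rho(i,\kappa):=r_i\wedge\bigwedge_{\lambda\neq\kappa}a_\lambda.$$

**Definition 7.1.** The *clauses* of $M$ are the following, for all $i\in\{0,1\}$, counters $\kappa$ and labels $\ell$.

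- (C1) $\mathrm{cov}(r_0,r_1)$, $\ \mathrm{cov}(a_\kappa,b_\kappa)$, and $a_\kappa\wedge b_\kappa\to\Box s_\kappa\vee\Box\neg s_\kappa$.
- (C2) $w\to a_\kappa\wedge\hat\gamma(w,e_0)$, and $e_\ell\to m\wedge a_\kappa$.
- (C3) $m\wedge r_i\wedge a_\kappa\to\langle\varepsilon\rangle^{r_i}_\kappa w\vee\langle-\rangle^{r_i}_\kappa m$.
- (C4) If $\ell$ is $\mathrm{inc}(\kappa,\ell')$:
$$e_\ell\wedge r_i\to\langle+\rangle^{\rho(i,\kappa)}_\kappa e_{\ell'}.$$
- (C5) If $\ell$ is $\mathrm{test}(\kappa,\ell',\ell'')$:
$$e_\ell\wedge r_i\to\bigl(\langle\varepsilon\rangle^{r_i}_\kappa w\wedge\langle\varepsilon\rangle^{\rho(i,\kappa)}_\kappa e_{\ell'}\bigr)\vee\langle-\rangle^{\rho(i,\kappa)}_\kappa e_{\ell''}.$$
- (C6) If $\ell$ is $\mathrm{reject}$: $\neg e_\ell$.

Let $\beta_M$ be their conjunction, and put $\theta_M:=w\wedge[\pi]\beta_M$.

The formula $\theta_M$ is computable from $M$.

**Proposition 7.2.** *If $M$ accepts, then $\theta_M$ is satisfiable on every polyhedron $P$ of dimension at least two.*

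*Proof.* Suppose that $M$ accepts after $N$ steps. Let $\ell_t$ be its instruction and $c_\kappa(t)$ the value of counter $\kappa$ at time $t$. Identify the rectangle
$$Q=[-2N-1,2N+1]\times[0,1],$$
with coordinates $(\xi,\zeta)$, with an affine copy inside a simplex of $P$.

Let $f_\kappa$ equal $2c_\kappa(t)$ on $[2t,2t+1]$, and interpolate linearly between these intervals. On $Q$ define
$$h_\kappa(\xi,\zeta)=\min\{f_\kappa(|\xi|),\ 2N(1-\zeta)\}.$$
This function equals $f_\kappa(|\xi|)$ on the bottom side and is nonincreasing in $\zeta$. It vanishes on the top side and wherever $|\xi|\leq1$.

A piecewise linear function on a closed subpolyhedron extends to $P$, by triangulating and choosing values at the remaining vertices. First extend $\xi$. Then extend each $h_\kappa$ so that it vanishes wherever $|\xi|\leq1$. Define a polyhedral valuation by

$$
\begin{gathered}
r_0=\{\xi>-1\},\qquad r_1=\{\xi<1\},\qquad m=Q,\qquad e_\ell=\{(\pm2t,0):\ell_t=\ell\},\\
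a_\kappa=\{\operatorname{dist}(h_\kappa,2\mathbb Z)<\tfrac23\},\qquad
b_\kappa=\{\operatorname{dist}(h_\kappa,2\mathbb Z+1)<\tfrac23\},\\
s_\kappa=\{h_\kappa\in(0,1)+2\mathbb Z\}.
\end{gathered}
$$

There is exactly one wall. It contains $(0,0)$, and every $h_\kappa$ vanishes on it. Clauses (C1), (C2) and (C6) follow directly.

For (C3), take $z\in Q\cap r_i$ with $|h_\kappa(z)-2j|<2/3$, and move vertically upwards from $z$. If $j=0$, we stay in $r_i\wedge a_\kappa$ up to the top side, and can follow that side to the wall. If $j\geq1$, we stay in $a_\kappa$ up to the first point where $h_\kappa\leq2j-1/2$. That point satisfies $b_\kappa\wedge\neg s_\kappa$. We continue within $b_\kappa$ until $h_\kappa=2j-3/2$, where $s_\kappa\wedge a_\kappa\wedge m$ holds. So $z$ satisfies $\langle-\rangle^{r_i}_\kappa m$.

For (C4) and (C5) with $i=0$, follow the bottom side from $(2t,0)$ to $(2t+2,0)$. If counter $\kappa$ changes, then $h_\kappa$ passes monotonically to the next even integer in the appropriate direction. The functions of unchanged counters keep constant even values. If a test finds zero, the case $j=0$ above supplies the path to the wall. The case $i=1$ is symmetric. ∎

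### 7.2 Runs and errors

For the rest of this section, let $C$ be a component of a topological model throughout which $\beta_M$ holds. By (C1), $s_\kappa$ is constant on each edge of $G_\kappa$.

Say that $x$ *leads to $y$ by $u$*, for counter $\kappa$ and within $\rho$, if $x$ satisfies $\langle u\rangle^\rho_\kappa\psi$ when $\psi$ is interpreted as $\{y\}$. Then $x$ satisfies $\langle u\rangle^\rho_\kappa\psi$ exactly when it leads by $u$ to some $\psi$-point. These relations compose by concatenation of words, and are preserved when $\rho$ is enlarged.

If $x$ leads to $y$ by $u$, then both lie in one component of $\rho$. Moreover, there is a walk in $G_\kappa$ of length $2|u|$ and gain $2\Sigma u$ from the $a_\kappa$-vertex of $x$ to that of $y$.

By (C2), every wall contains a point $x_0$ satisfying $e_0$. Fix $i\in\{0,1\}$. Choosing witnesses for (C4) and (C5) repeatedly gives a *run on side $i$*: a sequence of labels $\ell_t$ and points $x_t\in e_{\ell_t}\wedge r_i$, with a chosen branch at each test. By (C6), a run is infinite or ends at an accepting instruction.

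Let $u_{t,\kappa}$ record the increments and decrements of counter $\kappa$ in the first $t$ steps of the run. A step on another counter stays inside $r_i\wedge a_\kappa$. Hence $x_0$ leads to $x_t$ by $u_{t,\kappa}$, for counter $\kappa$ and within $r_i$.

A run may take the wrong branch at a test. The following formulas detect this.

**Definition 7.3.** For $T\geq1$, the *$T$-errors on side $i$* are the formulas

$$
\mathrm{high}^T_{i,\kappa}:=\bigvee_{|u|\leq T,\ \Sigma u>0}\langle u\rangle^{r_i}_\kappa w,
\qquad
\mathrm{low}^T_{i,\kappa}:=\bigvee_{|u|\leq T,\ \Sigma u<0}\langle u\rangle^{r_i}_\kappa m,
$$

where $\kappa$ ranges over the counters.

Each wall is a path-connected subset of $r_i\wedge a_\kappa$. So every error has constant truth value on each wall.

**Lemma 7.4.** *If a wall satisfies no $T$-error on side $i$, then every run from it on side $i$ agrees with the computation of $M$ for $T$ steps, or until that computation halts.*

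*Proof.* Suppose that the first disagreement occurs at time $t<T$, in a test of counter $\kappa$. The true value of that counter is $\Sigma u_{t,\kappa}$.

If the run wrongly takes the zero branch, then this value is positive and $x_t$ satisfies $\langle\varepsilon\rangle^{r_i}_\kappa w$. Hence $x_0$ satisfies $\mathrm{high}^T_{i,\kappa}$.

If the run wrongly decrements, then $\Sigma u_{t+1,\kappa}=-1$, and $x_{t+1}$ satisfies $m$ by (C2). Hence $x_0$ satisfies $\mathrm{low}^T_{i,\kappa}$. ∎

The next lemma says that the walls of a region cannot all make the same error.

**Lemma 7.5.** *For each $T$-error $\chi$ on side $i$, there is an instance $\alpha_\chi$ of $\mathsf{Uni}_2$, independent of the model, with the following property. If $\beta_M\wedge\alpha_\chi$ holds throughout $C$, then every component of $r_i$ that contains a wall contains a wall on which $\chi$ fails.*

*Proof.* The components violating the conclusion have union
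$$Y:=\hat\gamma(r_i,w)\wedge\neg\hat\gamma(r_i,w\wedge\neg\chi).$$
Moves within $r_i$ that start in $Y$ stay in $Y$. We apply Lemma 6.2 to $a_\kappa,b_\kappa,s_\kappa$ with $n=2T$, choosing $\delta$ so that its hypotheses hold whenever $Y$ is nonempty.

If $\chi=\mathrm{high}^T_{i,\kappa}$, take $\delta=Y\wedge w$. This set is nonempty. Each of its points satisfies $\chi$, and so leads to a $\delta$-point by a word of length at most $T$ and positive sum.

If $\chi=\mathrm{low}^T_{i,\kappa}$, take $\delta=Y\wedge m\wedge a_\kappa$. Each wall point in $Y$ leads to a $\delta$-point by a word of length at most $T$ and negative sum. In particular, $\delta$ is nonempty. By (C3), a $\delta$-point either leads to a $\delta$-point by the word $-$, or leads to a wall point in $Y$ by the empty word. In both cases it leads to a $\delta$-point by a word of length at most $T$ and negative sum.

Let $\alpha_\chi$ be the instance supplied by Lemma 6.2, for positive gain in the first case and negative gain in the second. If it holds throughout $C$, then $Y$ is empty. ∎

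## 8 Undecidability and incompleteness

We first turn a rejecting computation into a derivation.

**Proposition 8.1.** *If $M$ rejects, then $\neg\theta_M\in\mathsf{ALR}\oplus\mathsf{Uni}_3$.*

*Proof.* Suppose that $M$ rejects within $T\geq1$ steps. Let $\mathcal E$ be the finite set of $T$-errors on both sides. We colour each wall by the set of errors it satisfies, using the formulas
$$w\wedge\bigwedge_{\chi\in S}\chi\wedge\bigwedge_{\chi\in\mathcal E\setminus S}\neg\chi\qquad(S\subseteq\mathcal E).$$
Lemma 6.1, applied to $r_0,r_1$ and these colours, gives an instance of $\mathsf{Uni}_3$. Let $\alpha$ be its conjunction with all $\alpha_\chi$ for $\chi\in\mathcal E$. Then $\alpha\in\mathsf{ALR}\oplus\mathsf{Uni}_3$. By Lemma 3.2, it suffices to show that $\theta_M\wedge[\pi]\alpha$ has no Alexandroff model.

Suppose that it holds at a point with component $C$. Then $C$ contains a wall, and $\beta_M\wedge\alpha$ holds throughout $C$.

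Every wall satisfies a $T$-error on each side. Otherwise, by Lemma 7.4, a run would reach a rejecting instruction, contrary to (C6).

Now let $v$ be a component of $r_i$ containing a wall $E$. Choose an error $\chi\in\mathcal E$ on side $i$ that holds on $E$. By Lemma 7.5, $v$ contains a wall on which $\chi$ fails. Thus every vertex of $G(r_0,r_1)$ incident with a wall is incident with walls of two different colours. By Lemma 6.1, $\alpha$ fails somewhere in $C$, a contradiction. ∎

When all valuations are available, two colours suffice, and infinite computations are excluded as well.

**Proposition 8.2.** *If $\theta_M$ is satisfiable on a topological space validating $\mathsf{Uni}_2$, then $M$ accepts.*

*Proof.* Let $C$ be the component of a point satisfying $\theta_M$. By Proposition 4.2(1), the graphs $G(r_0,r_1)$ and $G_k$ on $C$ are well-founded. So, for some $i$, a component of $r_i$ contains exactly one wall $E$.

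All instances of $\mathsf{Uni}_2$ hold throughout $C$. By Lemma 7.5, $E$ satisfies no $T$-error on side $i$, for any $T$. By Lemma 7.4, a run from $E$ on side $i$ follows the entire computation of $M$. By (C6), this computation does not reject.

If the computation were infinite, the run would increment the clock infinitely often and never decrement it. This would give an infinite walk in $G_k$ with every step of gain $+1$. Such a walk is reduced, contrary to well-foundedness. Hence $M$ accepts. ∎

Propositions 7.2, 8.1 and 8.2 now give the main result.

**Theorem 8.3.** *Let $\Lambda$ be a logic that is valid on some polyhedron of dimension at least two.*

1. *If $\mathsf{Uni}_3\in\Lambda$, then $\Lambda$ is undecidable.*
2. *If $\mathsf{Uni}_2\in\Lambda$ and $\Lambda$ is recursively enumerable, then $\Lambda$ is not topologically complete. In particular, it lacks the finite model property and is not polyhedrally complete.*

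*Proof.* Consider the set $S=\{M:\neg\theta_M\in\Lambda\}$. By Proposition 7.2, it contains no accepting machine.

If $\mathsf{Uni}_3\in\Lambda$, then $S$ contains every rejecting machine by Proposition 8.1. So $S$ is undecidable, and hence so is $\Lambda$.

If $\mathsf{Uni}_2\in\Lambda$ and $\Lambda$ is topologically complete, then $S$ contains every machine that does not accept, by Proposition 8.2. So $S$ is exactly the set of these machines, and $\Lambda$ is not recursively enumerable. ∎

**Corollary 8.4.** *The finitely axiomatized logics $\mathsf{ALR}\oplus\mathsf{Uni}_3$ and $\mathsf{PLR}\oplus\mathsf{Uni}_3$ are undecidable and topologically incomplete.*

*Proof.* Both are recursively enumerable. Both are valid on a triangle, by Proposition 4.2(2). ∎

The hypothesis on dimension in Theorem 8.3 cannot be weakened. The logic of a segment contains $\mathsf{Uni}_3$ and is polyhedrally complete by definition. It is also decidable. Indeed, the face posets of its triangulations are finite zigzags, so their models can be read as finite words. Truth of a formula translates into monadic second-order logic on these words, which is decidable [6].

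## 9 Conclusions

The finite model property, polyhedral completeness and decidability of $\mathsf{PLR}$ are all lost when the single axiom $\mathsf{Uni}_3$ is added. This axiom holds on every convex polyhedron and has no new consequences in the basic modal language.

The loss of polyhedral completeness does not depend on how unicoherence is written. A polyhedrally complete logic whose polyhedra all have unicoherent components must contain $\mathsf{Uni}_2$. If one of these polyhedra has dimension at least two, Theorem 8.3(2) shows that the logic is not recursively axiomatizable.

Two questions are left open. The first is whether $\mathsf{PLR}\oplus\mathsf{Uni}_2$ is decidable. Our derivations use the third colour only through Lemma 6.1, and the model of Section 5 shows that this lemma fails for $\mathsf{Uni}_2$. The second is whether the logic of unicoherent polyhedra of dimension one, that is, of finite trees, is finitely axiomatizable. By Theorem 5.4, $\mathsf{Uni}_2$ and the reachability-free laws of trees do not suffice over $\mathsf{PLR}$.
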